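\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\sE}{\mathcal E}
\newcommand{\sM}{\mathcal M}
\newcommand{\sP}{\mathcal P}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Supermartingale shadow couplings: a short proof]{Supermartingale shadow couplings: a short proof by the envelope theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayraktar, Deng and Norgilas (Supermartingale shadow couplings: the decreasing case, Bernoulli, 30(1), 2024) showed that a lift of the decreasing supermartingale coupling $\pi^D$ is carried by the graphs of two functions, which can be read off a family of convex hulls. We give a short, self-contained proof of this theorem, and of the existence and uniqueness of the shadow coupling for every lift.

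The proof differentiates the convex hulls in their parameter by the envelope argument. The derivative is minus the potential of the required kernel, so one integration shows that the kernel has the right marginals. We use no approximation by atomic measures, no irreducible decomposition, and neither the stability nor the associativity of shadows. The existence of the shadow and Strassen's theorem on the line are obtained along the way.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Optimal transport asks for the cheapest way to couple two probability measures $\mu$ and $\nu$. On the line, for the quadratic cost and an atomless $\mu$, the answer is carried by the graph of a single non-decreasing function. This is the simplest case of the theorem of Brenier \cite{Brenier}.

If the coupling has to be the law of a martingale, mass must split, and two graphs are the most one can hope for. Beiglb\"ock and Juillet \cite{BJ16} introduced the \emph{shadow} of one measure in another and used it to define the left-curtain coupling, which has this structure when $\mu$ is atomless. Henry-Labord\`ere and Touzi \cite{HT} computed the two functions under regularity assumptions. Hobson and Norgilas \cite{HN} constructed them for arbitrary marginals, starting from the convex hull formula for the shadow due to Beiglb\"ock et al.\ \cite{BHN}. Atoms of $\mu$ are handled by \emph{lifting}, that is, by attaching a label $u\in[0,1]$ to the initial mass. Beiglb\"ock and Juillet \cite{BJ21} showed that every lift determines a martingale shadow coupling.

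Our subject is the supermartingale case. By Strassen \cite{Strassen}, supermartingale couplings exist exactly when $\mu$ and $\nu$ are in convex-decreasing order. Nutz and Stebegg \cite{NS} extended shadows to this setting and singled out an increasing and a decreasing coupling. Both were made explicit by Bayraktar et al., the first in \cite{BDN23} and the second, $\pi^D$, in \cite{BDN24}. The main theorem of the latter paper \cite[Theorem 6.1]{BDN24} identifies two functions $R$ and $S$ that carry the lift of $\pi^D$. (We use the numbering of the arXiv version.)

The proof in \cite{BDN24} follows the route of Juillet \cite{Juillet} and Beiglb\"ock and Juillet \cite{BJ21}. It starts from the existence, the potential formula and the associativity of shadows, and first establishes a Wasserstein stability estimate. With this estimate, the derivative of a curve of shadows is computed for one atom, then for finitely many atoms, and then in general. The kernel is finally identified through the irreducible decomposition. The direct verification that Hobson and Norgilas \cite{HN} give for the left-curtain coupling is different, and rests on a detailed study of the regularity of the two functions.

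We replace these steps by one inequality. Let $\mu_u$ be the initial mass with label at most $u$, and let $f_u$ be the difference of the put potentials of $\nu$ and $\mu_u$. Let $h_u$ be the convex hull of $f_u$, and $T_u$ the support of $h_u''$. If $I_T$ denotes linear interpolation from a closed set $T$, then
\[
h_v\le I_{T_u}f_v,\qquad\text{with equality for }v=u.
\]
So the two sides have the same derivative in $v$ at $v=u$. In other words, \emph{the set $T_u$ may be frozen when we differentiate}. Interpolating a potential from $T_u$ amounts to moving each point of the measure to its neighbours in $T_u$, and this is the kernel we are looking for. Nothing has to be known about the regularity of $T_u$, $R$ or $S$ beyond measurability.

The statements proved below are those of \cite{BDN24}, and the tools are classical. Freezing a minimiser is the envelope argument, which we use in the almost everywhere form of Milgrom and Segal \cite{MS}. Interpolation of potentials goes back to Chacon and Walsh \cite{CW}, and the kernel to Kellerer \cite{Kellerer}. The convex hulls, and the reason why they give minimality, come from \cite{BHN,BDN23}. Br\"uckerhoff and Huesmann \cite[Lemma 3.14]{BH} proved a related converse for martingales, in which the closed sets are given. Our contribution is the use of the envelope argument to construct the coupling. None of the results just mentioned is assumed.

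Section~\ref{sec:prelims} contains notation and two elementary lemmas. In Section~\ref{sec:lifted} we construct the shadow coupling of an arbitrary lift and prove its uniqueness (Theorem~\ref{thm:lifted}). In Section~\ref{sec:geometric} we deduce the main theorem (Theorem~\ref{thm:main}). Section~\ref{sec:further} and the appendix play no part in this proof. There we recover the other principal results of \cite{BDN24}, including the stability estimate.

\section{Preliminaries}\label{sec:prelims}

\subsection{Measures and potentials}
Let $\sM$ be the set of finite positive measures on $\R$ with finite first moment, and $\sP\subset\sM$ the probability measures. For $\eta\in\sM$ we write $\overline\eta=\int x\,d\eta$, $F_\eta(k)=\eta((-\infty,k])$, and
\[
P_\eta(k)=\int(k-x)^+\eta(dx),\qquad C_\eta(k)=\int(x-k)^+\eta(dx)=P_\eta(k)+\overline\eta-\eta(\R)k.
\]
The potential $P_\eta$ is convex with right derivative $F_\eta$, so $P_\eta''=\eta$. It tends to $0$ at $-\infty$, and
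\begin{equation}\label{eq:growth}
|P_\eta(k)-\eta(\R)k^+|\le\int|x|\,d\eta,\qquad k\in\R.
\end{equation}
Conversely, let $h$ be convex with $h(-\infty)=0$ and with $h(k)-mk^+$ bounded. Integrating $h''$ twice shows that $h=P_\eta$ for a measure $\eta\in\sM$ of mass $m$.

The convex hull $f^c$ is the largest convex function below $f$. The next lemma is standard; compare \cite{BHN}.

\begin{lemma}\label{lem:hull}
Let $\eta,\nu\in\sM$ be such that $f:=P_\nu-P_\eta\ge0$. Then $f^c=P_\rho$ for a measure $\rho\in\sM$ of mass $m=\nu(\R)-\eta(\R)\ge 0$, and $f^c=f$ on $\supp\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:growth}, $|f(k)-mk^+|\le M$ for some constant $M$. Hence $m\ge0$ and $(mk^+-M)^+\le f^c(k)\le f(k)$, which gives the first claim. If $f^c(k)<f(k)$, then replacing $f^c$ by its chord on a small interval around $k$ yields another convex minorant of $f$. By maximality $f^c$ is affine there, so $k\notin\supp\rho$.
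\end{proof}

\subsection{Shadows and lifted couplings}
We write $\eta\le_{cd}\theta$ if $\int\varphi\,d\eta\le\int\varphi\,d\theta$ for all convex non-increasing $\varphi$. Approximating $\varphi$ by piecewise affine functions, one sees that this holds if and only if the masses agree and $P_\eta\le P_\theta$. The \emph{shadow} $S^\nu(\eta)$ is the least element, for $\le_{cd}$, of the set $\{\theta\in\sM:\eta\le_{cd}\theta\le\nu\}$. There is at most one such element. Its existence will be part of what we prove.

Let $\lambda$ be Lebesgue measure on $[0,1]$. A \emph{lift} of $\mu\in\sP$ is a coupling $\hat\mu(du,dx)=du\,\hat\mu_u(dx)$ of $\lambda$ and $\mu$. We put
\[
\mu_u=\int_0^u\hat\mu_v\,dv,\qquad u\in[0,1].
\]
For $\nu\in\sP$, the set $\hat\Pi_S(\hat\mu,\nu)$ of \emph{lifted supermartingale couplings} consists of the measures $\hat\mu(du,dx)\kappa_{u,x}(dy)$ with $y$-marginal $\nu$, where $\kappa$ is a probability kernel and $\overline{\kappa_{u,x}}\le x$ for $\hat\mu$-a.e.\ $(u,x)$. Integrating out $u$ gives a supermartingale coupling of $\mu$ and $\nu$.

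For $r\le x\le s$ we define
\[
\chi_{r,x,s}=\begin{cases}
\delta_x,& r=x\text{ or }s=x,\\
\frac{s-x}{s-r}\delta_r+\frac{x-r}{s-r}\delta_s,&-\infty<r<x<s<\infty,\\
\delta_r,&-\infty<r<x<s=\infty.
\end{cases}
\]
The remaining case, $r=-\infty$ and $x<s$, will occur only on null sets.

\subsection{Dilations and interpolation}
Let $T\subseteq\R$ be closed and non-empty. For $x\ge\inf T$ set $x_T^-=\sup(T\cap(-\infty,x])$ and $x_T^+=\inf(T\cap[x,\infty))$, where $\inf\emptyset=\infty$. The \emph{Kellerer dilation} is the kernel
\[
D_T(x,\cdot)=\chi_{x_T^-,x,x_T^+}.
\]
It is concentrated on $T$ and has mean $x\wedge\sup T\le x$. We write $\eta D_T=\int D_T(x,\cdot)\,\eta(dx)$.

Let $g:\R\to\R$ have a finite slope at infinity, $g'(\infty):=\lim_{k\to\infty}g(k)/k$. We define $I_Tg=g$ on $T$ and, for $k$ in a component $(a,b)$ of $\R\setminus T$,
\[
I_Tg(k)=\begin{cases}
\frac{b-k}{b-a}g(a)+\frac{k-a}{b-a}g(b),&a,b\in\R,\\
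g(b),&a=-\infty,\\
g(a)+(k-a)g'(\infty),&b=\infty.
\end{cases}
\]
Thus $I_Tg(k)$ is a fixed linear combination, with non-negative coefficients, of $g'(\infty)$ and at most two values of $g$ on $T$. In particular $I_T$ is linear and preserves order.

\begin{lemma}\label{lem:interpolation}
Let $T$ be closed and non-empty, and let $\eta\in\sM$.
\begin{enumerate}
\item $P_\eta\le I_TP_\eta$, with equality if $\eta$ is concentrated on $T$.
\item For $x\ge\inf T$, the measure $D_T(x,\cdot)$ is the only $\kappa\in\sP$ that is concentrated on $T$ and satisfies $P_\kappa(k)=(k-x)^+$ for all $k\in T$.
\item If $\eta$ is concentrated on $[\inf T,\infty)$, then $I_TP_\eta=P_{\eta D_T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) holds because $P_\eta$ is convex and its slope $F_\eta$ increases from $0$ to $\eta(\R)=P_\eta'(\infty)$. If $\eta$ is concentrated on $T$, this slope is constant on each component of $\R\setminus T$, and equals $0$ or $\eta(\R)$ on the unbounded ones.

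For $k\in T$ the function $y\mapsto(k-y)^+$ is affine between $x_T^-$ and $x_T^+$, and it vanishes there if $x_T^+=\infty$. So $D_T(x,\cdot)$ has the properties in (2). By (1), any $\kappa$ with these properties satisfies $P_\kappa=I_TP_\kappa=I_TP_{\delta_x}$. This proves (2), and also (3) for $\eta=\delta_x$. Integration in $x$ gives (3) in general.
\end{proof}

\section{Existence and uniqueness of lifted shadow couplings}\label{sec:lifted}

The result of this section is \cite[Theorem 4.1]{BDN24}.

\begin{theorem}\label{thm:lifted}
Let $\mu,\nu\in\sP$ with $\mu\le_{cd}\nu$, and let $\hat\mu$ be a lift of $\mu$. There is exactly one $\hat\pi\in\hat\Pi_S(\hat\mu,\nu)$ whose restriction to $[0,u]\times\R^2$ has $x$-marginal $\mu_u$ and $y$-marginal $S^\nu(\mu_u)$ for every $u\in[0,1]$. It is given by
\begin{equation}\label{eq:pi}
\hat\pi(du,dx,dy)=du\,\hat\mu_u(dx)\,D_{T_u}(x,dy),\qquad T_u=\supp(\nu-S^\nu(\mu_u)).
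\end{equation}
In particular, $S^\nu(\mu_u)=\int_0^u\hat\mu_vD_{T_v}\,dv$.
\end{theorem}

We deduce the theorem from a proposition in which $\nu$ may have mass larger than one. This costs nothing and will be useful in Section~\ref{sec:further}. Let $\mu\in\sP$ and $\nu\in\sM$ satisfy $P_\mu\le P_\nu$, and fix a lift of $\mu$. For $u\in[0,1]$, Lemma~\ref{lem:hull} allows us to define
\begin{equation}\label{eq:defs}
f_u=P_\nu-P_{\mu_u}\ge0,\qquad h_u=f_u^c=P_{\rho_u},\qquad T_u=\supp\rho_u.
\end{equation}
The mass of $\rho_u$ is $\nu(\R)-u\ge1-u$, so $T_u\ne\emptyset$ for $u<1$.

\begin{proposition}\label{prop:key}
For a.e.\ $u$, the measure $\hat\mu_u$ is concentrated on $[\inf T_u,\infty)$. For every $u\in[0,1]$,
\begin{equation}\label{eq:key}
\nu-\rho_u=\int_0^u\hat\mu_vD_{T_v}\,dv,
\end{equation}
and this measure is the shadow $S^\nu(\mu_u)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lifted}]
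By Proposition~\ref{prop:key}, the two definitions of $T_u$ agree and the measure \eqref{eq:pi} has the required marginals on $[0,u]\times\R^2$. Since $\rho_1=0$, its $y$-marginal is $\nu$. Since $D_{T_u}(x,\cdot)$ has mean at most $x$, it belongs to $\hat\Pi_S(\hat\mu,\nu)$.

Let $\hat\mu(du,dx)\kappa_{u,x}(dy)$ be another coupling as in the theorem. It has the same $(u,y)$-marginal as $\hat\pi$, so $\int\kappa_{u,x}\,\hat\mu_u(dx)=\hat\mu_uD_{T_u}$ for a.e.\ $u$. For a.e.\ $u$ we may therefore argue as follows. The measure $\kappa_{u,x}$ is concentrated on $T_u$ for $\hat\mu_u$-a.e.\ $x$, and by Lemma~\ref{lem:interpolation}(3),
\[
\int\big[P_{\kappa_{u,x}}(k)-(k-x)^+\big]\,\hat\mu_u(dx)=I_{T_u}P_{\hat\mu_u}(k)-P_{\hat\mu_u}(k)=0,\qquad k\in T_u.
\]
The integrand is non-negative by Jensen's inequality. Hence, for $\hat\mu_u$-a.e.\ $x$, it vanishes on a countable dense subset of $T_u$, and by continuity on all of $T_u$. Lemma~\ref{lem:interpolation}(2) gives $\kappa_{u,x}=D_{T_u}(x,\cdot)$.
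\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
1. \emph{For each $k$, the map $u\mapsto h_u(k)$ is continuous on $[0,1]$ and locally absolutely continuous on $[0,1)$.}
Let $u<v$, and put $M=\int|x|\,d(\mu+\nu)$, $\varepsilon=(v-u)/(1-u)\le1$ and $a=\int|x|\,d(\mu_v-\mu_u)$. By \eqref{eq:growth} we have $(1-u)k^+\le f_u(k)+M$, and then
\[
f_v(k)\ge f_u(k)-(v-u)k^+-a\ge(1-\varepsilon)f_u(k)-\varepsilon M-a.
\]
Taking convex hulls, and using $h_v\le h_u\le P_\nu$, we get
\[
0\le h_u(k)-h_v(k)\le\frac{v-u}{1-u}\big(P_\nu(k)+M\big)+\int_u^v\!\!\int|x|\,\hat\mu_w(dx)\,dw.
\]
This settles the claim on $[0,1)$. The limit of $h_u$ as $u\uparrow1$ is convex and lies between $h_1$ and $f_1$, so it equals $h_1$.

It also follows that $D_{T_u}(x,\cdot)$ is Borel in $(u,x)$. Indeed, $T_u$ misses an interval $(p,q)$ if and only if $h_u(p)+h_u(q)=2h_u(\frac{p+q}2)$, and the rational intervals around $x$ that miss $T_u$ determine $x_{T_u}^\pm$.

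\smallskip
2. \emph{The first assertion.}
By Lebesgue's differentiation theorem, a.e.\ $u\in(0,1)$ satisfies $\hat\mu_u\in\sP$ and
\begin{equation}\label{eq:regular}
\frac{d}{dv}f_v(k)\Big|_{v=u}=-P_{\hat\mu_u}(k)
\end{equation}
for all rational $k$. The difference quotients are $1$-Lipschitz in $k$, so \eqref{eq:regular} then holds for all $k$. Call such a $u$ \emph{regular}.

Let $u$ be regular and suppose that $\ell=\inf T_u$ is finite. Then $f_u(\ell)=h_u(\ell)=0$ by Lemma~\ref{lem:hull}, while $f_v(\ell)\ge0$ for all $v$. The derivative at a minimum vanishes, so $P_{\hat\mu_u}(\ell)=0$. That is, $\hat\mu_u$ is concentrated on $[\ell,\infty)$.

\smallskip
3. \emph{The envelope argument.}
Fix $k$, and let $u$ be a regular point at which $v\mapsto h_v(k)$ is differentiable. By Lemma~\ref{lem:interpolation}(1),
\[
h_v(k)\le I_{T_u}h_v(k)\le I_{T_u}f_v(k),\qquad v\in[0,1].
\]
Both inequalities are equalities at $v=u$. For the first, this is because $\rho_u$ is concentrated on $T_u$. For the second, $h_u$ and $f_u$ agree on $T_u$ and have the same slope at infinity. Hence the outer terms have the same derivative at $v=u$. By \eqref{eq:regular}, the identity $f_v'(\infty)=\nu(\R)-v$ and Lemma~\ref{lem:interpolation}(3), we obtain
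\[
\frac{d}{dv}h_v(k)\Big|_{v=u}=\frac{d}{dv}I_{T_u}f_v(k)\Big|_{v=u}=-I_{T_u}P_{\hat\mu_u}(k)=-P_{\hat\mu_uD_{T_u}}(k).
\]
By Step 1 this holds for a.e.\ $u$ and may be integrated. As $h_0=P_\nu$,
\[
P_\nu(k)-P_{\rho_u}(k)=\int_0^uP_{\hat\mu_vD_{T_v}}(k)\,dv,\qquad u\in[0,1],\ k\in\R.
\]
Taking second derivatives in $k$ gives \eqref{eq:key}.

\smallskip
4. \emph{Minimality.}
Put $\nu_u=\nu-\rho_u$. By \eqref{eq:key}, $\nu_u$ is a positive measure of mass $u$, and $P_{\nu_u}=P_\nu-h_u\ge P_{\mu_u}$. Thus $\mu_u\le_{cd}\nu_u\le\nu$. If $\mu_u\le_{cd}\theta\le\nu$, then $P_{\nu-\theta}$ is a convex minorant of $f_u$, so $P_{\nu-\theta}\le h_u$. This says that $P_{\nu_u}\le P_\theta$, and hence $\nu_u\le_{cd}\theta$.
\end{proof}

\section{The geometric construction of \texorpdfstring{$\pi^D$}{the decreasing coupling}}\label{sec:geometric}

Fix $\mu,\nu\in\sP$ with $\mu\le_{cd}\nu$. We need neither $\overline\nu<\overline\mu$ nor irreducibility.

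\begin{defn}[Nutz and Stebegg \cite{NS}]\label{def:piD}
The \emph{decreasing supermartingale coupling} $\pi^D$ is the supermartingale coupling of $\mu$ and $\nu$ whose restriction to $[x,\infty)\times\R$ has marginals $\mu|_{[x,\infty)}$ and $S^\nu(\mu|_{[x,\infty)})$ for every $x\in\R$.
\end{defn}

This prescribes the mass of every set $[x,\infty)\times B$, so at most one measure qualifies. Nutz and Stebegg also characterise $\pi^D$ by optimality and by the monotonicity of its support. We do not use those characterisations.

Let $G$ be the right-continuous quantile function of $\mu$, and write $x_u=G(1-u)$ for $u\in(0,1)$. The \emph{decreasing lift} is $\hat\mu^D(du,dx)=du\,\delta_{x_u}(dx)$. For this lift, $\mu_u$ is the right-most part of $\mu$ of mass $u$. Following \cite{BDN24}, set
\[
\sE_u=P_\nu-P_\mu+C_\mu-C_{\mu_u},
\]
let $L_u$ be the tangent to $\sE_u^c$ at $x_u$ whose slope is the right derivative there, and define
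\[
R(u)=\inf\{k\le x_u:\sE_u^c(k)=L_u(k)\},\qquad S(u)=\sup\{k\ge x_u:\sE_u^c(k)=L_u(k)\}.
\]
We can now state the main theorem, \cite[Theorem 6.1]{BDN24}.

\begin{theorem}\label{thm:main}
The measure
\[
\hat\pi^{R,S}(du,dx,dy)=du\,\delta_{G(1-u)}(dx)\,\chi_{R(u),G(1-u),S(u)}(dy)
\]
is the unique lifted shadow coupling of $\hat\mu^D$ and $\nu$, in the sense of Theorem~\ref{thm:lifted}. Its $(x,y)$-marginal is $\pi^D$.
\end{theorem}
\begin{proof}
We keep the notation \eqref{eq:defs}. The function $\sE_u-f_u$ is affine, so $\sE_u^c-h_u$ is affine as well and $(\sE_u^c)''=\rho_u$. The definitions of $R$ and $S$ therefore read
\begin{equation}\label{eq:RS}
R(u)=\inf\{k\le x_u:\rho_u((k,x_u])=0\},\qquad S(u)=\sup\{k\ge x_u:\rho_u((x_u,k))=0\}.
\end{equation}
By Proposition~\ref{prop:key}, $x_u\ge\inf T_u$ for a.e.\ $u$. Fix such a $u$. If $x_u\notin T_u$, then $(R(u),S(u))$ is the component of $\R\setminus T_u$ that contains $x_u$. If $x_u\in T_u$, then $R(u)=x_u$ or $S(u)=x_u$, because $\rho_u$ does not charge $(R(u),S(u))$. In both cases $\chi_{R(u),x_u,S(u)}=D_{T_u}(x_u,\cdot)$. So $\hat\pi^{R,S}$ is the coupling \eqref{eq:pi}.

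Now let $x\in\R$ and $u=\mu([x,\infty))$. Since $v\mapsto x_v$ is non-increasing, the set $\{v:x_v\ge x\}$ equals $[0,u]$ up to a null set. Hence $\mu_u=\mu|_{[x,\infty)}$, and restricting $\hat\pi^{R,S}$ to initial points in $[x,\infty)$ is the same as restricting it to labels in $[0,u]$. This restriction has marginals $\mu_u$ and $S^\nu(\mu_u)$, as Definition~\ref{def:piD} requires.
\end{proof}

\begin{remark}
The monotonicity of the pair $(R,S)$ can be read off \eqref{eq:RS}. For $u<v$ we have $x_v\le x_u$, and $\rho_v\le\rho_u$ by \eqref{eq:key}. Hence $R(v)\le R(u)$. Moreover $S(v)$, if finite, lies in $T_v\subseteq T_u$, so $S(v)\notin(R(u),S(u))$.
\end{remark}

\section{Further properties of shadows}\label{sec:further}

For measures of equal mass, $W(\eta,\theta)=\int|F_\eta-F_\theta|\,dk$ denotes the Wasserstein-1 distance.

\subsection{Stability}
The following is \cite[Theorem 3.1]{BDN24}; the martingale case is due to Juillet \cite{Juillet}. It is stated in \cite{BDN24} for the positive convex-decreasing order, which implies our hypothesis on the potentials.

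\begin{theorem}\label{thm:stability}
Let $\mu,\mu',\nu,\nu'\in\sM$ satisfy $\mu(\R)=\mu'(\R)$, $\nu(\R)=\nu'(\R)$, $P_\mu\le P_\nu$ and $P_{\mu'}\le P_{\nu'}$. Then
\[
W(S^\nu(\mu),S^{\nu'}(\mu'))\le W(\mu,\mu')+2W(\nu,\nu').
\]
\end{theorem}
\begin{proof}
The case $\mu=0$ is trivial, so by scaling we may assume that $\mu,\mu'\in\sP$. Let $f=P_\nu-P_\mu$ and $g=P_{\nu'}-P_{\mu'}$, and write $f^c=P_\rho$ and $g^c=P_\sigma$. Proposition~\ref{prop:key}, with any lift and $u=1$, shows that the two shadows are $\nu-\rho$ and $\nu'-\sigma$. Their distance is at most $W(\nu,\nu')+W(\rho,\sigma)$. By Lemma~\ref{lem:contraction}, $W(\rho,\sigma)\le\int|f'-g'|\,dk\le W(\mu,\mu')+W(\nu,\nu')$.
\end{proof}

\subsection{Derivatives at a given label}
We return to the setting of Theorem~\ref{thm:lifted} and write $\nu_u=S^\nu(\mu_u)$. That theorem identifies the derivative of $u\mapsto\nu_u$ almost everywhere. The pointwise version, \cite[Proposition 4.1]{BDN24}, also follows.

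\begin{proposition}
Let $u\in[0,1)$, and suppose that $\eta_v:=(\mu_v-\mu_u)/(v-u)$ converges in $W$ to $\eta\in\sP$ as $v\downarrow u$. Then $\eta$ is concentrated on $[\inf T_u,\infty)$, and $\sigma_v:=(\nu_v-\nu_u)/(v-u)$ converges in $W$ to $\eta D_{T_u}$.
\end{proposition}
\begin{proof}
For $u<v\le w<1$ we have $T_w\subseteq T_v\subseteq T_u$. On $T_w$, therefore, $h_u=f_u$ and $h_v=f_v$, so that $P_{\sigma_v}=P_{\eta_v}$. The union of the sets $T_w$, $w>u$, is dense in $T_u$, because $\rho_u-\rho_w$ has mass $w-u$. All these potentials are $1$-Lipschitz, so $P_{\sigma_v}\to P_\eta$ on $T_u$.

Each $\sigma_v$ is concentrated on $T_u$. Hence $P_\eta(\inf T_u)=0$ if $\inf T_u$ is finite, which is the first claim. By Lemma~\ref{lem:interpolation}, $P_{\sigma_v}=I_{T_u}P_{\sigma_v}\to I_{T_u}P_\eta=P_{\eta D_{T_u}}$ on $\R$, and this implies weak convergence. Finally, \eqref{eq:key} gives $\overline{\sigma_v}\le\int(x\wedge\sup T_u)\,d\eta_v\to\overline{\eta D_{T_u}}$. So $\int|y|\,d\sigma_v=\overline{\sigma_v}+2P_{\sigma_v}(0)$ has upper limit at most $\int|y|\,d(\eta D_{T_u})$. Together with weak convergence, this bound is equivalent to convergence in $W$; see Villani \cite[Definition 6.8 and Theorem 6.9]{Villani}.
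\end{proof}

\subsection{Martingale points}
In the same setting let $c(u)=\sup_k\{C_{\mu_u}(k)-C_\nu(k)\}$. The last result contains \cite[Proposition 5.1]{BDN24}.

\begin{proposition}
The function $c$ is absolutely continuous. Up to null sets, $\{u:c'(u)=0\}$ is the largest Borel set of labels on which the lifted shadow coupling is a martingale.
\end{proposition}
\begin{proof}
The functions $f_u(k)-(1-u)k$ and $h_u(k)-(1-u)k$ have the same infimum over $k$, since the second is the convex hull of the first. The first infimum is $\overline{\mu_u}-\overline\nu-c(u)$, and the second is $-\overline{\rho_u}$. Hence, by \eqref{eq:key},
\[
c(u)=\overline{\mu_u}-\overline{\nu_u}=\int_0^u\!\!\int(x-\sup T_v)^+\,\hat\mu_v(dx)\,dv.
\]
The integrand vanishes exactly when $D_{T_v}(x,\cdot)$ has mean $x$.
\end{proof}

\appendix
\section{Convex hull}

Passing to the convex hull contracts the distance between derivatives. On a bounded interval this is well known; see Natile and Savar\'e \cite{NSav}. Jourdain et al.\ \cite{JMP} used it to prove Lipschitz bounds for projections in the convex order, similar in form to Theorem~\ref{thm:stability}. We need a version on the whole line.

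\begin{lemma}\label{lem:contraction}
Let $f,g,\rho,\sigma$ be as in the proof of Theorem~\ref{thm:stability}. Then $W(\rho,\sigma)\le\int|f'-g'|\,dk$.
\end{lemma}
\begin{proof}
The functions $e=f-f^c$ and $\tilde e=g-g^c$ are non-negative, tend to $0$ at $-\infty$, and have finite limits at $+\infty$. They vanish on $\supp\rho$ and $\supp\sigma$ respectively.

The set $\{k:F_\rho(k-)>F_\sigma(k)\}$ is open and differs from $\{F_\rho>F_\sigma\}$ by a countable set. Let $(a,b)$ be one of its components. If $a$ is finite, then $a\in\supp\rho$. Otherwise $F_\rho$ would be constant near $a$, and the monotonicity of $F_\sigma$ would put $a$ in the set. In the same way $b\in\supp\sigma$ if $b$ is finite. If $b=\infty$, then $F_\sigma<\rho(\R)=\sigma(\R)$ everywhere, so $\supp\sigma$ is unbounded above. In all cases $e(a)=\tilde e(b)=0$, and
\[
\int_a^b(F_\rho-F_\sigma)\,dk=\int_a^b(f'-g')\,dk-e(b)-\tilde e(a)\le\int_a^b|f'-g'|\,dk.
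\]
Sum over the components, and add the corresponding bound on the disjoint set obtained by exchanging $\rho$ and $\sigma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDN23} E. Bayraktar, S. Deng and D. Norgilas. A potential-based construction of the increasing supermartingale coupling. \emph{Ann. Appl. Probab.}, 33(5), 2023.

\bibitem{BDN24} E. Bayraktar, S. Deng and D. Norgilas. Supermartingale shadow couplings: the decreasing case. \emph{Bernoulli}, 30(1), 2024. arXiv:2207.11732.

\bibitem{BHN} M. Beiglb\"ock, D. Hobson and D. Norgilas. The potential of the shadow measure. \emph{Electron. Commun. Probab.}, 27, paper no.~16, 2022.

\bibitem{BJ16} M. Beiglb\"ock and N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.}, 44(1):42--106, 2016.

\bibitem{BJ21} M. Beiglb\"ock and N. Juillet. Shadow couplings. \emph{Trans. Amer. Math. Soc.}, 374:4973--5002, 2021.

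\bibitem{Brenier} Y. Brenier. D\'ecomposition polaire et r\'earrangement monotone des champs de vecteurs. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 305:805--808, 1987.

\bibitem{BH} M. Br\"uckerhoff and M. Huesmann. Shadows and barriers. arXiv:2103.03620, 2021.

\bibitem{CW} R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Math. 511, 19--23. Springer, 1976.

\bibitem{HT} P. Henry-Labord\`ere and N. Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance Stoch.}, 20:635--668, 2016.

\bibitem{HN} D. Hobson and D. Norgilas. A construction of the left-curtain coupling. \emph{Electron. J. Probab.}, 27, paper no.~147, 2022.

\bibitem{JMP} B. Jourdain, W. Margheriti and G. Pammer. Lipschitz continuity of the Wasserstein projections in the convex order on the line. arXiv:2208.10635, 2022.

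\bibitem{Juillet} N. Juillet. Stability of the shadow projection and the left-curtain coupling. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 52(4):1823--1843, 2016.

\bibitem{Kellerer} H. G. Kellerer. Integraldarstellung von Dilationen. In \emph{Transactions of the Sixth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, 341--374. Academia, Prague, 1973.

\bibitem{MS} P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2):583--601, 2002.

\bibitem{NSav} L. Natile and G. Savar\'e. A Wasserstein approach to the one-dimensional sticky particle system. \emph{SIAM J. Math. Anal.}, 41(4):1340--1365, 2009.

\bibitem{NS} M. Nutz and F. Stebegg. Canonical supermartingale couplings. \emph{Ann. Probab.}, 46(6):3351--3398, 2018.

\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

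\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}
\end{document}
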